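# Two Cores Suffice for Tensorized Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many independent cores a tensor train (TT) random projection needs. The map of Rakhshan and Rabusseau draws a new Gaussian core for each of the $N$ modes of each row, and works at a rank proportional to $N$. We show that, at fixed accuracy, one complex Gaussian core repeated along the train needs a rank of order $N^2$. In contrast, two such cores, shared by all rows and modes and arranged in a random order, need only a rank of order $N$. More generally, sharing $L\ge2$ cores of rank $R$ adds about $N^2/((L-1)R^2)$ to the worst-case variance. At fixed confidence, this gives Johnson-Lindenstrauss transforms of distortion $\varepsilon$ for tensors of mode size $d$ with $O(dN^2/\varepsilon^2)$ parameters, against $O(dN^3/\varepsilon^2)$ for known Gaussian TT sketches. We prove that no arrangement of Gaussian cores uses fewer, up to a constant.

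## 1 Introduction

Random projections reduce the dimension of data while nearly preserving distances [11]. For tensors with $N$ modes of size $d$, a dense projection has rows of length $d^N$ and cannot be stored. Rakhshan and Rabusseau [15] replace each of the $k$ rows by a random tensor train [14] of rank $R$. For a unit input, they bound the variance of the squared norm of the output by $\frac1k(3(1+2/R)^{N-1}-1)$.

Recent work confirms that $R\asymp N$ is the right scale for such maps [2, 3, 4]. At this scale a single row holds about $dN^3$ numbers, a cost that Camaño et al. [3] point out as a remaining burden. A factor $dN^2$ is the size of one core. The last factor $N$ is the number of cores, which are all drawn independently.

In this work, we ask whether the cores can be shared. The obvious approach, repeating one core at every mode, turns out to raise the required rank to $N^2$. Cycling through a fixed number of cores leaves a bias at the same scale. However, if each mode of each row picks one of *two* fixed cores by a coin flip, the rank returns to order $N$.

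**Summary of contributions.** We define a TT random projection built from $L$ shared cores. For every $L\ge2$ and every input tensor, we bound its bias and give an asymptotically sharp bound on its variance (Theorem 1). We show that it embeds $m$ points into $O(\varepsilon^{-2}\log(m/\delta))$ dimensions when $R$ is linear in $N$, up to logarithms, and $LR^2\gtrsim N^2\varepsilon^{-2}\log(m/\delta)$ (Theorem 2). Finally, we show that $LR^2\gtrsim N^2\varepsilon^{-2}\log(1/\delta)$ is necessary for every arrangement of the cores, and that one core per row forces $R\gtrsim N^2$ (Theorem 3).

**Related work.** The closest results are the analyses of TT sketches in [15, 2, 3, 4], which all use independent cores (see Section 4.1). The tree sketch of Ahle et al. [1] is made of sparse or fast maps, again independent from node to node. Song et al. [17] reuse sketches across the levels of a tree, and Woodruff and Zandieh [19] share random signs across modes. In both papers the reuse serves tensor powers $\mathbf x^{\otimes N}$, whereas our inputs are arbitrary. Complex weights for real tensor sketches appear in [18].

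Random tensor trains with one repeated core are studied in physics [7, 13]. For a rank one input, our problem concerns products of a few fixed Gaussian matrices. Fixed words in such matrices are treated by genus expansion in [6], and large powers of one matrix in [16]. Averages over random words underlie the analysis of quantum expanders [9]. We use the same expansion as [6], together with the familiar device of erasing vertices of degree two from a map (see, e.g., [5]). The main work is to control the expansion when the word length is comparable to the matrix size and the order of the moment grows. The scale $R\asymp N^2$ for one core reflects the classical $R^{-1/2}$ width of the edge of the Ginibre spectrum [12].

## 2 Preliminaries

### 2.1 Notations

Vectors, matrices and tensors are written $\mathbf u$, $\mathbf G$ and $\mathcal X$, and $[n]=\{1,\dots,n\}$. We write $\mathcal{CN}(0,\sigma^2)$ for the circular complex Gaussian law of variance $\sigma^2$, and $\|Y\|_{L^p}=(\mathbb E|Y|^p)^{1/p}$. The letters $C,c$ denote positive absolute constants that may change from line to line. In a hypothesis, $x\gtrsim y$ means $x\ge Cy$ for a large enough $C$. In a conclusion it means $x\geq cy$.

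For a permutation $\sigma$ of $n$ points, let $|\sigma|$ be $n$ minus its number of cycles. This is the least number of transpositions with product $\sigma$, so $\sigma$ moves at most $2|\sigma|$ points. We use the classical identity and bound

$$\sum_{\sigma}x^{|\sigma|}=\prod_{i<n}(1+ix)\le e^{xn^2/2}\qquad(x\ge0),\tag{1}$$

where the inequality also holds coefficient by coefficient.

### 2.2 Tensors

Inputs are tensors $\mathcal X\in(\mathbb R^d)^{\otimes N}$ with $N\ge2$. Unequal mode sizes can be padded with zeros. We set $\mathcal X_0=\mathbf e_1^{\otimes N}$. A *core* $\mathcal G\in\mathbb C^{R\times d\times R}$ is a list of $R\times R$ matrices $\mathbf G_1,\dots,\mathbf G_d$. A tensor train of rank $R$ has entries $\mathbf u^{\mathsf T}\mathbf G^1_{a_1}\cdots\mathbf G^N_{a_N}\mathbf v$. Absorbing $\mathbf u$ and $\mathbf v$ into the end cores gives the form used in [15].

### 2.3 Johnson-Lindenstrauss Transform

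A random linear map $f$ is an *$(\varepsilon,\delta)$-JLT* if every fixed $\mathcal X$ satisfies $\|f(\mathcal X)\|^2=(1\pm\varepsilon)\|\mathcal X\|_F^2$ with probability at least $1-\delta$. Throughout, $0<\varepsilon,\delta\le1/2$.

## 3 Tensorized Random Projections with Shared Cores

Draw $L$ cores $\mathcal G^1,\dots,\mathcal G^L$ with independent $\mathcal{CN}(0,1/R)$ entries. A *word* $w\in[L]^N$ says which core is placed at each mode, and defines the matrix

$$\mathbf M_w(\mathcal X)=\sum_{a\in[d]^N}\mathcal X_a\,\mathbf G^{w_1}_{a_1}\cdots\mathbf G^{w_N}_{a_N}.$$

**Definition 1.** The *shared TT random projection* with words $w^1,\dots,w^k$ is the map $f:(\mathbb R^d)^{\otimes N}\to\mathbb C^k$ given by

$$f(\mathcal X)_i=\frac1{\sqrt k}\,\mathbf u_i^{\mathsf T}\,\mathbf M_{w^i}(\mathcal X)\,\mathbf v_i,\qquad i\in[k].$$

The entries of $\mathbf u_i$ are $\mathcal{CN}(0,1)$ and those of $\mathbf v_i$ are $\mathcal{CN}(0,1/R)$. All Gaussian entries are independent of each other and of the words.

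**Definition 2.** Let $L\ge2$ and $\ell=\lceil2\log_2N\rceil$. The words are *uniform* if they are independent and uniform on $[L]^N$. They are *repeat-free* if they are independent and uniform among the words in which no string of $\ell$ consecutive letters occurs at two different positions.

A uniform word has such a repeat with probability at most $\binom N2L^{-\ell}\le1/2$. Repeat-free words are therefore easy to sample, and their law has density at most $2$ with respect to the uniform law.

The map can be written over the reals. Replacing each complex entry by its $2\times2$ real representation gives $2k$ real tensor trains of rank $2R$, built from $L$ shared real cores. The complex structure matters, however. With i.i.d. real Gaussian cores, $N=2$ and $\mathcal X=\mathbf I_d/\sqrt d$, a constant word has $\mathbb E\mathbf M_w=(\sqrt d/R)\mathbf I_R$. For uniform words this gives $\mathbb E\|f(\mathcal X)\|^2\ge d/(LR^2)$, so no guarantee independent of $d$ could hold.

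The map stores $LdR^2+2kR$ Gaussian entries and $kN$ letters, in place of about $kNdR^2$ entries. For equal $k$ and $R$, it can be applied at the same cost as the map of [15], up to a constant. On a tensor power $\mathbf x^{\otimes N}$ the cost falls from $O(kNdR^2)$ to $O(LdR^2+kNR^2)$, since each core is contracted with $\mathbf x$ only once.

## 4 Main Results

Sharing makes the rows dependent and introduces a small bias. Our first theorem measures both effects.

**Theorem 1.** *Let $L\ge2$ and $R\gtrsim N$, and let the words be uniform. For every $\mathcal X$:*

- $\displaystyle\Big|\mathbb E\|f(\mathcal X)\|^2-\|\mathcal X\|_F^2\Big|\le C\frac{N^2}{LR^2}\|\mathcal X\|_F^2,$
- $\displaystyle\mathrm{Var}\big(\|f(\mathcal X)\|^2\big)\le\Big(1+\frac{CN}R\Big)\Big(\frac1k+\frac{N^2}{(L-1)R^2}\Big)\|\mathcal X\|_F^4.$

*For $\mathcal X=\mathcal X_0$, the variance is at least $\frac1k+\big(1-\frac2N\big)\frac{N^2}{(L-1)R^2}$.*

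The term $1/k$ is the variance of a dense complex Gaussian projection. The second term is the price of sharing, and it has a pole at $L=1$.

The gap between one and two cores has a simple source. In a Gaussian moment, two blocks of cores may trade places at a cost of $R^{-2}$. With one core, about $N^4$ such exchanges are allowed. With random words, an exchange must leave the letters unchanged. This keeps the blocks short and leaves $O(N^2)$ exchanges on average.

**Theorem 2.** *Let $L\ge2$, let $P$ be a set of $m$ tensors, and put $\Lambda=\log(m/\delta)$. Assume that*

$$k\gtrsim\varepsilon^{-2}\Lambda\qquad\text{and}\qquad LR^2\gtrsim N^2\varepsilon^{-2}\Lambda,$$

*and that one of the following holds:*

- *the words are uniform and $R\gtrsim N\Lambda^2$;*
- *the words are repeat-free and $R\gtrsim N\Lambda\log N$.*

*Then, with probability at least $1-\delta$, all $\mathcal X\in P$ satisfy $\|f(\mathcal X)\|^2=(1\pm\varepsilon)\|\mathcal X\|_F^2$.*

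For fixed $m$ and $\delta$, one may take two cores of rank $O(N/\varepsilon)$, or $O(\varepsilon^{-2})$ cores of rank $O(N)$. The latter choice has $O(dN^2/\varepsilon^2)$ parameters in total. Applying the theorem to a $1/4$-net of the unit sphere of a subspace $U$ gives a subspace embedding, with $\Lambda\asymp\dim U+\log(1/\delta)$.

**Theorem 3.** *There is an absolute constant $\delta_0>0$ such that the following hold for all $k,L,R$ and every joint law of the words.*

1. *If $f$ is an $(\varepsilon,\delta)$-JLT with $\delta\le\delta_0$, then $LR^2\gtrsim N^2\varepsilon^{-2}\log(1/\delta)$.*
2. *If $d\ge3$, each word is constant, and $f$ is a $(1/2,\delta_0)$-JLT, then $R\gtrsim N^2$. Conversely, if $L=1$ and $R\ge N^2$, then $\mathbb E(\|f(\mathcal X)\|^2-1)^2\le C(1/k+N^2/R)$ for every unit $\mathcal X$.*
3. *If each word has period $T\le N/4$, then $\mathbb E\|f(\mathcal X_0)\|^2\ge1+cN^4/(TR)^2$.*

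The lower bound in part 2 applies even when every row has its own independent core. Part 3 shows that the order of the cores matters: alternating two cores gives a large bias when $R\ll N^2$.

### 4.1 Comparison to related work

The analyses in [15, 2, 3] use independent trains of rank $R\asymp N$. At fixed confidence they need about $\varepsilon^{-2}$ rows, hence $N/\varepsilon^2$ cores and $dN^3/\varepsilon^2$ parameters. Theorem 2 keeps the same rank and number of rows, up to constants, and divides the number of cores and of parameters by $N$. By Theorem 3, sharing cannot gain more.

For large $\Lambda$, Cazeaux et al. [4, Theorem 3.6] obtain an embedding from $O(\varepsilon^{-2})$ independent block trains of rank $O(N\Lambda)$, that is, $O(dN^3\Lambda^2/\varepsilon^2)$ parameters. With repeat-free words and the smallest rank allowed by Theorem 2, our cores hold

$$O\big(dN^2(\varepsilon^{-2}\Lambda+\Lambda^2\log^2N)\big)$$

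entries, and the vectors $\mathbf u_i,\mathbf v_i$ hold $O(\varepsilon^{-2}\Lambda^2N\log N)$. Our rank exceeds theirs by a factor $\min\{\Lambda,\log N\}$, which we have not been able to remove.

## 5 Proofs

We prove Theorems 1 and 2 here, and Theorem 3 in the Appendix. Assume $\|\mathcal X\|_F=1$, write $\mathbf M_w=\mathbf M_w(\mathcal X)$, and set

$$\nu_w=\tfrac1R\|\mathbf M_w\|_F^2,\qquad\mu=\mathbb E_w\,\nu_w,\qquad\rho_i=\|\mathbf M_{w^i}\mathbf v_i\|^2.$$

The average defining $\mu$ is over the word only, so $\mu$ is a function of the cores. Since $\mathbf u_i$ is Gaussian, we may write

$$\|f(\mathcal X)\|^2=\frac1k\sum_{i=1}^k\xi_i\rho_i,\tag{2}$$

where the $\xi_i$ are standard exponential variables, independent of each other and of the cores, the words and the $\mathbf v_i$. For the laws of Definition 2, the summands are i.i.d. with mean $\mu$ given the cores. We thus need to control the fluctuations of $\mu$ and the moments of $\rho_1$.

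### 5.1 Proof of Theorem 1

**Pairings.** To compute a moment of order $p$, take $p$ copies of the train. A *site* is a pair $(c,n)$ with *copy* $c\in[p]$ and *time* $0\le n\le N+1$. It is *inner* if $1\le n\le N$. For $0\le n\le N$, a *bond* $x$ of time $n$ joins its left end $x^-=(c,n)$ to its right end $x^+=(c,n+1)$. There are $D=p(N+1)$ bonds.

A *pairing* is a permutation $\pi$ of the sites that fixes each site of time $0$ and preserves the set of inner sites. It is *closed* if it also fixes each site of time $N+1$. Let $\pi_-x$ be the bond with left end $\pi(x^-)$, and let $\pi_+x$ be the bond with right end $\pi(x^+)$. These are permutations of the bonds, and we put

$$\tau=\pi_-^{-1}\pi_+.$$

Thus $\tau$ fixes $x$ exactly when $\pi$ sends the two ends of $x$, in order, to the two ends of a bond.

The permutation $\tau$ determines $\pi$. Indeed, if $\pi^{-1}(y^-)=x^-$, then $\pi^{-1}(y^+)=(\tau^{-1}x)^+$. So $\pi^{-1}$ can be read off along each copy, starting from time $0$.

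Given one word for each copy, every inner site carries a letter. We call $\pi$ *compatible* if it preserves these letters. Let $\mathcal X[\pi]$ be the inner product of $\mathcal X^{\otimes p}$ with the tensor obtained by permuting its $pN$ modes according to $\pi$. Then $|\mathcal X[\pi]|\le1$ by Cauchy-Schwarz, and $\mathcal X[\mathrm{id}]=\mathcal X_0[\pi]=1$.

**Lemma 4.** *For fixed words,*

$$\mathbb E\prod_{c=1}^p\nu_{w^c}=\sum_{\substack{\pi\text{ closed,}\\\text{compatible}}}R^{-|\tau|}\mathcal X[\pi],\qquad\mathbb E\rho_1^p=\sum_{\pi\text{ compatible}}R^{-|\tau|}\mathcal X[\pi],$$

*where in the second formula every copy carries the word $w^1$.*

*Proof.* Expand the squared norms. Each bond receives an index $i(x)\in[R]$ in the unconjugated factors and an index $i'(x)$ in the conjugated ones. By the complex form of Isserlis' theorem [10], the expectation is a sum over bijections from unconjugated to conjugated Gaussian entries. Two matched core entries contribute $1/R$ if their letters, mode indices and both bond indices agree, and $0$ otherwise.

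The norm imposes $i=i'$ on the first bond of each copy, which corresponds to fixing the sites of time $0$. In the first formula the same holds for the last bond, with a factor $1/R$ per copy. In the second, the sites of time $N+1$ are entries of $\mathbf v_1$. They are matched arbitrarily, again with a factor $1/R$ each.

A compatible pairing therefore has weight $R^{-D}$, and its mode indices sum to $\mathcal X[\pi]$. Its bond indices must satisfy $i=i'\circ\pi_-=i'\circ\pi_+$. This says that $i$ is constant on the cycles of $\tau$ and determines $i'$, which leaves $R^{D-|\tau|}$ choices. ∎

**A counting lemma.** Let $S$ be a set of inner sites. A *run* of $S$ is a maximal interval of sites of $S$ in one copy. A bond *touches* $S$ if it has an end in $S$, and $\partial S$ is the set of bonds with exactly one end in $S$. Thus $|\partial S|$ is twice the number of runs. A *marked set* is a pair $(S,B)$, where $B\supseteq\partial S$ is a set of bonds touching $S$. Cutting at $B$ divides $S$ into *segments*.

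**Lemma 5.** *Let $\lambda\ge1$, $1\le t\le D$ and $0\le r\le t$. Summing over the marked sets with at most $r$ runs and $|B|\le t+r$, we have*

$$\sum_{(S,B)}e^{-|S|/\lambda}\le(C\lambda)^t(D/t)^r.$$

*Proof.* If there are $q\le r$ runs, then there are $h=|B|-q\le t+(r-q)$ segments. The marked set is determined by the first sites of its runs, the ordered list of segment lengths, and one bit per segment saying whether it ends a run.

The lengths are positive and add up to at most $D$. Also $\sum_{s\ge1}e^{-s/\lambda}\le\lambda$. Hence the weighted sum over the lengths is at most $\min\{\lambda^h,\binom Dh\}$.

Put $\theta=D/t\ge1$. For every $i$ we have $\binom Di\le\theta^it^i/i!\le e^t\theta^i$. The total for given $q$ and $h$ is therefore at most

$$e^{2t}\,2^h\,\theta^q\min\{\lambda,\theta\}^{t+r-q}\le(4e^2\lambda)^t\theta^r.$$

There are at most $(t+1)(2t+1)\le6^t$ pairs $(q,h)$. ∎

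**Fluctuations of the shared cores.** Let $\eta=N/(R\sqrt L)$, and let $\kappa_j$ be the $j$th cumulant of $\mu$.

**Lemma 6.** *There is an absolute constant $K$ such that, for either law of Definition 2 and whenever $Kj\eta\le1$,*

$$|\kappa_1-1|\le(K\eta)^2\quad(j=1),\qquad|\kappa_j|\le j!\,(K\eta)^{2j-2}\quad(j\ge2).$$

*For uniform words and $2K\eta\le1$, put $V=R^{-2}\sum_{s=1}^N(N-s+1)^2L^{-s}$. Then $\kappa_2\le V+(K\eta)^4$, and $\kappa_2\ge V$ if $\mathcal X=\mathcal X_0$.*

We use the Harer-Zagier recurrence [8]. The number $\epsilon_g(n)$ of ways to glue the labelled sides of a $2n$-gon in pairs into an orientable surface of genus $g$ satisfies

$$(n+1)\epsilon_g(n)=(4n-2)\epsilon_g(n-1)+(n-1)(2n-1)(2n-3)\epsilon_{g-1}(n-2).$$

Hence $\epsilon_g(n)\le4\epsilon_g(n-1)+4n^2\epsilon_{g-1}(n-2)$, and by induction $\epsilon_g(n)\le5^nn^{2g}$.

*Proof of Lemma 6.* Take $j$ copies with independent words, and let $\omega(\pi)$ be the probability that $\pi$ is compatible. Compatibility means that the letters are constant on each cycle of $\pi$. So $\omega(\pi)=L^{-|\pi|}$ for uniform words, and $\omega(\pi)\le2^jL^{-|\pi|}$ for repeat-free words.

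Join two copies when $\pi$ sends a site of one to the other. By Lemma 4, $\mathbb E\mu^j$ is the sum of $\omega(\pi)R^{-|\tau|}\mathcal X[\pi]$ over closed pairings. Each term factors over the connected components, so the moment-cumulant formula gives

$$\kappa_j=\sum_{\pi\text{ closed, connected}}\omega(\pi)R^{-|\tau|}\mathcal X[\pi].\tag{3}$$

The identity contributes $1$ to $\kappa_1$. Consider any other term, and let $t=|\tau|>0$.

*The genus.* Represent each trace $\mathrm{tr}(\mathbf M\mathbf M^*)$ by a $2N$-gon with $N$ unconjugated and $N$ conjugated sides. Glue the unconjugated side $z$ to the conjugated side $\pi(z)$. This gives a connected orientable surface with $j$ faces and $jN$ edges. Its vertices are the $D-t$ free bond indices in the proof of Lemma 4. If $g$ is its genus, Euler's formula gives

$$t=2j-2+2g.\tag{4}$$

In particular $t\ge\max\{2,j\}$.

*The weight.* Let $S$ be the set of sites moved by $\pi$, and $B$ the set of bonds moved by $\tau$. A bond with both ends fixed is fixed by $\tau$, and a bond with exactly one end fixed is not. So $(S,B)$ is a marked set with $|B|\le2t$ and at most $t$ runs. We have $|\pi|\ge|S|/2$ and $t\le|\pi_-|+|\pi_+|=2|\pi|$. Since $L\ge2$,

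$$L^{-|\pi|}=(2/L)^{|\pi|}\,2^{-|\pi|}\le(2/L)^{t/2}e^{-|S|/3}.\tag{5}$$

*The number of pairings with given $B$ and $g$.* Cutting at $B$ divides the inner sites into $h\le2t+j\le3t$ intervals, and $\pi$ moves each of them rigidly. Merge each interval into a single side, and do the same for its image. This erases vertices of degree two and leaves the surface unchanged.

The numbers of unconjugated sides of the new polygons are determined by $B$. Their numbers of conjugated sides can be chosen in at most $2^h$ ways. The new gluing then determines $\pi$, because it lists in order the intervals sent to each copy.

A connected gluing contains $j-1$ pairs of sides that join the polygons along a tree. These can be chosen in at most $(2h^2)^{j-1}/(j-1)!\le e^h(2h)^{j-1}$ ways. Gluing them leaves one polygon, and the remaining pairs can be chosen in $\epsilon_g(h-j+1)\le5^hh^{2g}$ ways. Altogether there are at most $C^tt^{j-1+2g}$ pairings.

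*Summation.* Combine this count with (5) and with Lemma 5 for $\lambda=3$ and $r=t$. Since $D\le2jN$ and $j\le t$, the terms of genus $g$ in (3) have total absolute value at most

$$(C\eta)^t(j/t)^t\,t^{j-1+2g}\le(C\eta)^{2j-2+2g}\,j^{j-1+2g}.$$

These bounds form a geometric series in $g$ with ratio $(Cj\eta)^2$, which is at most $1/2$ for large $K$. The series starts at $g=1$ when $j=1$. As $j^{j-1}\le e^jj!$, the first two claims follow.

Finally, let $j=2$. The terms with $g\ge1$ total at most $(K\eta)^4$. If $g=0$, then $t=2$ and $|B|\le4$. Both copies meet $S$, so each contains exactly one run and $B=\partial S$. Each run is moved rigidly into $S$, and connectedness forces the two runs to be exchanged. Conversely, every exchange of two intervals of equal length, one in each copy, has $t=2$. There are $(N-s+1)^2$ exchanges of length $s$, and each has $|\pi|=s$. This gives the term $V$. For $\mathcal X_0$ all terms of (3) are nonnegative, so $\kappa_2\ge V$. ∎

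**Moments of one row.** All copies now carry the same word. Exchanges between sites of equal time are then always compatible, so we count them separately.

**Lemma 7.** *Let $\lambda=3p$ for uniform words and $\lambda=\ell$ for repeat-free words. If $R\gtrsim\lambda pN$, then*

$$\mathbb E\rho_1^p\le\Big(1+\frac{C\lambda pN}R\Big)e^{p^2N/R}.$$

*In particular, $\|\rho_1\|_{L^p}\le C$.*

*Proof.* By Lemma 4, $\mathbb E\rho_1^p\le\sum_\pi\omega(\pi)R^{-|\tau|}$, where $\omega(\pi)$ is now the probability of compatibility with one common word. Let $S$ be the set of sites whose *time* is changed by $\pi$. These sites are all inner. Let $B$ be the set of bonds that touch $S$ and are moved by $\tau$. Write $\tau=\tau_0\tau_1$, where $\tau_1$ consists of the cycles that meet $B$ and $\tau_0$ of the others. Put $t=|\tau_1|$.

*The factor $\tau_0$.* The bonds moved by $\tau_0$ do not touch $S$, so $\pi_-$ and $\pi_+$ preserve their times. Since $\pi_+x=\pi_-\tau x$, the permutation $\tau_0$ preserves time. Applying (1) at each of the $N+1$ times, the sum of $R^{-|\tau_0|}$ over all such permutations is at most $e^{p^2N/R}$.

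*The structure of $\tau_1$.* Define $J(x)=\mathrm{time}(\pi_+x)-\mathrm{time}(\pi_-x)$. This is the time shift of $x^+$ under $\pi$ minus that of $x^-$. It is nonzero on $\partial S$, so $\partial S\subseteq B$ and $(S,B)$ is a marked set. Moreover, $J$ vanishes outside $B$ and sums to zero along every cycle of $\tau$. Hence each bond of $\partial S$ shares its cycle with another bond of $B$.

Let $\tau'$ be the permutation of $B$ obtained by deleting the other bonds from the cycles of $\tau_1$, and let $r=|\tau'|$. Each deletion lowers $|\cdot|$ by one, so $t-r$ bonds are deleted. Since $\tau_1$ moves at most $2t$ bonds, $|B|\le t+r$. Since $\tau'$ moves every bond of $\partial S$, the set $S$ has at most $r$ runs.

Given $B$, $t$ and $r$, there are at most $(2t^2)^r/r!\le e^t(2t)^r$ choices for $\tau'$, by (1). To recover $\tau_1$, we say how many deleted bonds follow each bond of $B$, and we list them in order. This can be done in at most $4^tD^{t-r}$ ways.

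*The weight.* We claim that $\omega(\pi)\le e^{2t}e^{-|S|/\lambda}$.

For uniform words, form a graph on $[N]$ by joining the times of $z$ and $\pi(z)$ for each $z\in S$. It has at least $|S|/p$ non-isolated vertices, and the word must be constant on each component. Hence $\omega(\pi)\le2^{-|S|/(2p)}\le e^{-|S|/\lambda}$.

For repeat-free words, each segment of $(S,B)$ is moved rigidly by a nonzero time shift. Compatibility therefore forces its length to be less than $\ell$. There are at most $2t$ segments, so $\omega(\pi)=0$ unless $|S|\le2t\ell$. This proves the claim.

*Summation.* If $t=0$, then $S$ is empty. For $t\ge1$, Lemma 5 bounds the weighted sum over $(S,B,\tau_1)$ by

$$\sum_{r=0}^tR^{-t}\,e^{2t}\,(C\lambda)^t(D/t)^r\;e^t(2t)^r\,4^tD^{t-r}\le\Big(\frac{C'\lambda D}R\Big)^t.$$

The pair $(\tau_0,\tau_1)$ determines $\pi$. Summing over $t$ and over $\tau_0$ completes the proof. ∎

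**Expected isometry.** By (2), $\mathbb E\|f(\mathcal X)\|^2=\kappa_1$. Lemma 6 gives the bound on the bias.

**Bound on the variance.** Conditioning on the cores in (2) gives

$$\mathrm{Var}\big(\|f(\mathcal X)\|^2\big)=\kappa_2+\frac{2\,\mathbb E\rho_1^2-\mathbb E\mu^2}k.\tag{6}$$

We have $\mathbb E\rho_1^2\le1+CN/R$ by Lemma 7, and $\mathbb E\mu^2\ge\kappa_1^2\ge1-C\eta^2$. Summing geometric series gives

$$\frac{N^2}{L-1}-\frac{2N}{(L-1)^2}\le R^2V\le\frac{N^2}{L-1}.$$

The upper bound now follows from Lemma 6. For $\mathcal X_0$ we have $\kappa_2\ge V$ and $\mathbb E\rho_1^2\ge\mathbb E\mu^2\ge1$, which gives the lower bound. ∎

### 5.2 Proof of Theorem 2

We deduce the theorem from a moment bound.

**Theorem 8.** *Let $p\ge2$ be even, and let $R\gtrsim\lambda pN$ with $\lambda$ as in Lemma 7. For every unit $\mathcal X$,*

$$\big\|\,\|f(\mathcal X)\|^2-1\big\|_{L^p}\le C\Big(\sqrt{\frac pk}+\frac pk+\frac NR\sqrt{\frac pL}\Big).$$

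*Proof.* We first bound $\mu-1$. The hypothesis gives $Kp\eta\le1/2$, so Lemma 6 applies to all $j\le p$. The number $\mathbb E(\mu-1)^p/p!$ is the coefficient of $z^p$ in

$$\exp\Big((\kappa_1-1)z+\sum_{j=2}^p\kappa_j\frac{z^j}{j!}\Big).$$

Replace the coefficients in the exponent by their absolute values and evaluate at $z=\sqrt p/(K\eta)$. Since $(K\eta)^2z\le1/2$, the exponent is at most $\frac12+2p$. Hence $\mathbb E(\mu-1)^p\le p!\,z^{-p}e^{3p}$, that is, $\|\mu-1\|_{L^p}\le C\sqrt p\,\eta$.

Next, let $\sigma_1,\dots,\sigma_k$ be independent random signs. Symmetrizing (2) conditionally on the cores gives

$$\big\|\,\|f(\mathcal X)\|^2-\mu\big\|_{L^p}\le\frac2k\Big\|\sum_i\sigma_i\xi_i\rho_i\Big\|_{L^p}.$$

Expand the $p$th power of the sum. All moments of the variables $\sigma_i\xi_i$ are nonnegative. By Hölder's inequality, every monomial of degree $p$ in the $\rho_i$ has mean at most $\mathbb E\rho_1^p$. Therefore

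$$\Big\|\sum_i\sigma_i\xi_i\rho_i\Big\|_{L^p}\le\|\rho_1\|_{L^p}\Big\|\sum_i\sigma_i\xi_i\Big\|_{L^p}\le C\big(\sqrt{pk}+p\big),$$

by Lemma 7 and Bernstein's inequality. ∎

Let $p$ be the smallest even integer with $p\ge\Lambda$, so that $p\le4\Lambda$. Under the hypotheses of Theorem 2, the bound in Theorem 8 is at most $\varepsilon/e$. By Markov's inequality, each point of $P$ fails with probability at most $e^{-p}\le\delta/m$. A union bound proves Theorem 2. ∎

## 6 Conclusion

A TT random projection does not need independent cores. Two cores in a random order keep the rank linear in $N$, while one repeated core makes it quadratic. Sharing saves a factor $N$ in parameters, and for Gaussian cores this saving is optimal.

Two questions remain open. The first is whether suitable words allow $R=O(N\log(m/\delta))$. The second is whether a single core needs a rank close to $N^2$ under every distribution, since our lower bounds cover only Gaussian cores.

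## References

1. T. D. Ahle, M. Kapralov, J. B. T. Knudsen, R. Pagh, A. Velingker, D. P. Woodruff, A. Zandieh. Oblivious sketching of high-degree polynomial kernels. *SODA*, 2020.
2. Z. Bujanović, D. Kressner, H. Olić. Stochastic trace estimation with tensor train random vectors. arXiv:2606.15679, 2026.
3. C. Camaño, E. N. Epperly, R. A. Meyer, J. A. Tropp. Linear algebra at exponential scale via tensor network dimension reduction. arXiv:2606.15350, 2026.
4. P. Cazeaux, M.-S. Dupuy, R. Figueroa Justiniano. Linear-scaling tensor train sketching. arXiv:2603.11009, 2026.
5. G. Chapuy, M. Marcus, G. Schaeffer. A bijection for rooted maps on orientable surfaces. *SIAM J. Discrete Math.*, 2009.
6. G. Dubach, Y. Peled. On words of non-Hermitian random matrices. *Ann. Probab.*, 2021.
7. S. Garnerone, T. R. de Oliveira, S. Haas, P. Zanardi. Statistical properties of random matrix product states. *Phys. Rev. A*, 2010.
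8. J. Harer, D. Zagier. The Euler characteristic of the moduli space of curves. *Invent. Math.*, 1986.
9. M. B. Hastings. Random unitaries give quantum expanders. *Phys. Rev. A*, 2007.
10. L. Isserlis. On a formula for the product-moment coefficient of any order of a normal frequency distribution in any number of variables. *Biometrika*, 1918.
11. W. B. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 1984.
12. E. Kostlan. On the spectra of Gaussian matrices. *Linear Algebra Appl.*, 1992.
13. C. Lancien, D. Pérez-García. Correlation length in random MPS and PEPS. *Ann. Henri Poincaré*, 2022.
14. I. V. Oseledets. Tensor-train decomposition. *SIAM J. Sci. Comput.*, 2011.
15. B. T. Rakhshan, G. Rabusseau. Tensorized random projections. *AISTATS*, 2020.
16. M. Seleznova, N. Dörnemann. Large powers of Ginibre matrices: singular-value statistics via eigenvalue traces. arXiv:2611.41087, 2026.
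17. Z. Song, D. P. Woodruff, Z. Yu, L. Zhang. Fast sketching of polynomial kernels of polynomial degree. *ICML*, 2021.
18. J. Wacker, R. Ohana, M. Filippone. Complex-to-real sketches for tensor products with applications to the polynomial kernel. *AISTATS*, 2023.
19. D. P. Woodruff, A. Zandieh. Leverage score sampling for tensor product matrices in input sparsity time. *ICML*, 2022.

## Appendix A: Proof of Theorem 3

### A.1 Number of parameters (part 1)

Let $Q=LR^2$ and $\Gamma=\frac1{LR}\sum_{\alpha\in[L]}\|\mathbf G_1^\alpha\|_F^2$, so that $Q\Gamma$ has the Gamma law of shape $Q$. The vector $f(\mathcal X_0)$ is homogeneous of degree $N$ in the $Q$ entries of these matrices. The norm and direction of a Gaussian vector are independent, so $\|f(\mathcal X_0)\|^2=\Gamma^NW$ with $W$ independent of $\Gamma$.

Given $W$, success confines $\log\Gamma$ to an interval of length $\frac1N\log\frac{1+\varepsilon}{1-\varepsilon}\le2b$, where $b=3\varepsilon/(2N)$. Such an interval misses $(b,\infty)$ or $(-\infty,-b)$. By Stirling's formula, the density of $\log\Gamma$ at a point $|s|\le2$ is

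$$\frac{Q^Qe^{-Q}}{(Q-1)!}\,e^{-Q(e^s-1-s)}\ge\frac{\sqrt Q}e\,e^{-2Qs^2}.$$

Integrating over $[b,b+Q^{-1/2}]$ or its reflection gives $\delta\ge\exp(-5-9Q\varepsilon^2/N^2)$. For $\delta\le e^{-10}$, this yields $Q\ge N^2\log(1/\delta)/(18\varepsilon^2)$. ∎

### A.2 Periodic words (part 3)

Take one copy and times $0\le n_1<n_2\le n_3<n_4\le N$. Let $\pi$ exchange the intervals $(n_1,n_2]$ and $(n_3,n_4]$, sliding the interval between them as needed. Then $\tau$ moves exactly the three or four bonds at these times, so different choices give different pairings. By (4), $|\tau|$ is even, hence equal to $2$.

There are $\binom{N+2}4$ choices, and all are compatible with a constant word. All terms in Lemma 4 are nonnegative for $\mathcal X_0$, so a constant word gives

$$\mathbb E\rho_1\ge1+\binom{N+2}4R^{-2}\ge1+\frac{N^4}{24R^2}.\tag{7}$$

If the word has period $T$, the exchange is compatible whenever $T$ divides both $n_3-n_1$ and $n_4-n_2$. Choose the four times in four successive intervals of $q=\lfloor(N+1)/4\rfloor\ge T$ integers. This gives at least $(q\lfloor q/T\rfloor)^2\ge cN^4/T^2$ compatible exchanges, which proves part 3. ∎

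### A.3 Constant words (part 2)

For the lower bound we may assume that $N$ exceeds an absolute constant and that $R\le N^2/25$. We find a unit input with $\|f(\mathcal X)\|^2>2$ with probability at least an absolute constant, and take $\delta_0$ below that constant. Condition on the words, and let $C_1$ be a large constant.

**Case $R\ge C_1N$.** Let $n=\lceil3\sqrt R\rceil\le4N/5$. Draw $a$ uniformly from $\{2,3\}^{N-n}$ and set

$$\mathcal X=\mathbf e_1^{\otimes n}\otimes\mathbf e_{a_1}\otimes\cdots\otimes\mathbf e_{a_{N-n}}.$$

If row $i$ uses the core $\mathcal G$, then $\rho_i=\|(\mathbf G_1)^n\mathbf z\|^2$, where $\mathbf z=\mathbf G_{a_1}\cdots\mathbf G_{a_{N-n}}\mathbf v_i$ is independent of $\mathbf G_1$. The variable $\|\mathbf z\|^2$ has the law of $\rho_1$ for two cores, uniform words and the input $\mathbf e_1^{\otimes(N-n)}$. Lemmas 4 and 7 give $\mathbb E\|\mathbf z\|^2\ge1$ and $\mathbb E\|\mathbf z\|^4\le C$.

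The law of $\mathbf G_1$ is invariant under unitary conjugation. Hence there are numbers $\zeta_p$ with $\mathbb E\|(\mathbf G_1)^n\mathbf y\|^{2p}=\zeta_p\|\mathbf y\|^{2p}$ for every fixed $\mathbf y$. Take $\mathbf y=\mathbf v_i$ and average. Inequality (7) at order $n$ gives $\zeta_1\ge4$. Lemma 4, inequality (1) and $\mathbb E\|\mathbf v_i\|^4\ge1$ give $\zeta_2\le e^{2(n+1)^2/R}\le e^{50}$.

By (2) and convexity, $Z=\|f(\mathcal X)\|^2$ satisfies $\mathbb EZ\ge4$ and $\mathbb EZ^2\le C$, whatever the dependence between rows. The Paley-Zygmund inequality gives $\mathbb P(Z>2)\ge c$. After averaging over the words, the same bound holds for some fixed $a$.

**Case $R<C_1N$.** Take $\mathcal X=\mathcal X_0$. By Kostlan's theorem [12], the squared moduli of the eigenvalues of $\sqrt R\,\mathbf G_1$ are distributed, as a set, like independent Gamma variables of shapes $1,\dots,R$. So, with probability at least $c$, the matrix $\mathbf G_1$ has an eigenvalue of squared modulus at least $1+R^{-1/2}$. On this event, $\|(\mathbf G_1)^N\|_{\mathrm{op}}^2\ge2^{N/\sqrt R}$.

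Given $\mathbf G_1$, with probability $e^{-2}$ we have both $\xi_i\ge1$ and a component of $\mathbf v_i$ of squared modulus at least $1/R$ along a top right singular vector of $(\mathbf G_1)^N$. Thus, with probability at least an absolute constant $c_1$,

$$\xi_i\rho_i\ge H:=\frac{2^{\sqrt{N/C_1}}}{C_1N}.$$

The fraction of rows with this property has mean at least $c_1$, so it is at least $c_1/2$ with probability at least $c_1/2$. In that case $\|f(\mathcal X_0)\|^2\ge c_1H/2$, which exceeds $2$ for large $N$.

**The converse.** Let $L=1$. Since $\tau$ determines $\pi$, Lemma 4 and (1) show that $\mathbb E\mu$, $\mathbb E\mu^2$ and $\mathbb E\rho_1^2$ all lie within $e^{2(N+1)^2/R}-1$ of $1$. For $R\ge N^2$ this error is at most $CN^2/R$, and the claim follows from (6). ∎
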